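# How Long Does the Adaptive Metropolis Algorithm Take to Learn Its Proposal?

Claude

*Autonomous unpublished manuscript*

*Abstract.* Optimal scaling theory recommends a random-walk Metropolis proposal shaped like the target covariance, which in practice is estimated from the chain itself. We determine the cost of this in high dimension $d$, for the Adaptive Metropolis algorithm with weights $1/n$ and no regularization. We assume that, in some affine coordinates, the target is strongly log-concave with bounded condition number, the starting point has energy $O(d)$, and the initial covariance guess is not too large and at most polynomially too small. Learning then takes order $d^2\log^2 d$ iterations, even if the initial guess is exactly right. For symmetric targets started near their center, with an initial spectrum having a continuous limiting profile, we obtain a scaling limit for the logarithms of the eigenvalues. It is governed by Abel's integral equation, depends on the target only through the acceptance probabilities, and has a cutoff. For Gaussian targets we also identify the cutoff iteration and the limiting spectrum.

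*Key words and phrases:* Adaptive MCMC, optimal scaling, acceptance rate, cutoff, local equilibrium, Abel equation.

## 1. INTRODUCTION

Consider a target density proportional to $e^{-V}$ on $\mathbf R^d$. From the state $X_n$, the random-walk Metropolis (RWM) algorithm proposes $X_n+\xi$, where $\xi\sim N(0,\ell^2S/d)$. It accepts with probability

$$\alpha=\min\{1,e^{-W}\},\qquad W=V(X_n+\xi)-V(X_n),\tag{1}$$

and otherwise stays where it is. Roberts, Gelman and Gilks (1997) showed how to choose $\ell$. Roberts and Rosenthal (2001) computed the loss caused by a badly shaped $S$. Their result supports taking $S$ to be an estimate of the target covariance made from earlier output, provided that the estimate is accurate.

This advice is circular: a good estimate needs a chain that mixes well, and such a chain needs a good estimate. The Adaptive Metropolis (AM) algorithm of Haario, Saksman and Tamminen (2001) improves the two together. We study it in the unregularized form of Andrieu and Thoms (2008) and Vihola (2011). Given $X_1$ and a positive definite $S_1$, step $n$ is an RWM step with $S=S_n$, followed by the update

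$$S_{n+1}=\frac n{n+1}S_n+\frac1{n+1}(X_{n+1}-\bar X_n)(X_{n+1}-\bar X_n)^T,\qquad \bar X_n=\frac1n\sum_{i\le n}X_i.\tag{2}$$

### 1.1 A First Example

Let the target be $N(0,I)$, and take $X_1=0$, $S_1=I$ and $\ell=2.38$. The algorithm starts with the optimal proposal, whose relaxation time is of order $d$.

Adaptation destroys this proposal and rebuilds it slowly. We shall see that at iteration $t\,d^2\log^2d$ only a fraction $k(t)$ of the directions has been recovered. For $r>k(t)$, the eigenvalue of $S_n$ of rank $rd$ is

$$d^{-(4/\pi)\arccos\sqrt{k(t)/r}\,+\,o(1)}.$$

The fraction $k(t)$ reaches 1 at a finite time, numerically about $0.45$.

### 1.2 Measuring the Quality of a Proposal

Write $\lambda_1(S)\ge\dots\ge\lambda_d(S)$ for the eigenvalues of $S$. For a standard normal target, in the diffusion limit of Roberts and Rosenthal (2001, Theorem 5), the $i$th principal component moves at speed $\ell^2a\lambda_i/d$, where $a$ is the acceptance rate. The average relaxation time is therefore proportional to $d\rho(S)/a$, where

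$$\rho(S)=d^{-1}\operatorname{tr}S^{-1}.\tag{3}$$

We regard a proposal as learned when $\rho(S)$ and $d^{-1}\operatorname{tr}S$ are bounded and the acceptance rate is bounded away from zero.

### 1.3 Goal of This Paper

Our goal is to find when $S_n$ is learned in this sense.

Most theory for AM concerns ergodicity in a fixed dimension [see, e.g., Roberts and Rosenthal (2007) and Saksman and Vihola (2010)]. Roberts and Rosenthal (2009) observed long learning periods in simulations of a regularized version. Kook and Zhang (2024) and Hird, Maire and Negrea (2026) bound the cost of estimating a covariance with a fixed kernel, so that the estimate does not affect the run producing it.

The closest work is Vihola (2011). He showed that, for a flat target in a fixed dimension, $\mathsf E S_n$ eventually grows roughly like $\exp(2\ell\sqrt{n/d})$. This might suggest a learning time of order $d\log^2d$. We shall see that the geometric mean of the eigenvalues grows much more slowly, and that the true time is $d$ times longer. We know of no earlier matching bounds, or cutoff, for the learning time of (2).

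### 1.4 Outline of This Paper

Section 2 gives the order of the learning time for strongly log-concave targets. Section 3 gives the scaling limit and cutoff for symmetric ones, and Section 4 treats Gaussians. Sections 5 and 6 contain examples and discussion. The proofs are in the Appendix.

## 2. THE ORDER OF THE LEARNING TIME

We consider one target and one deterministic pair $(X_1,S_1)$ for each $d$, with $\ell>0$ fixed. We assume that $V$ is $C^2$ and that, for fixed $\kappa,K,\Gamma$,

$$I\preceq\nabla^2V\preceq\kappa I,\qquad V(0)=\min V=0,\tag{4}$$

$$V(X_1)\le Kd,\qquad d^{-\Gamma}I\preceq S_1\preceq I.\tag{5}$$

The algorithm is affinely equivariant in law. These conditions therefore need only hold in some affine coordinates, which the user need not know. For $\Gamma>0$ and large $d$, they allow $S_1$ to be the true covariance.

Let $a_n$ be the conditional probability, given the past, that the $n$th proposal is accepted. "With high probability" means with probability tending to 1 as $d\to\infty$.

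THEOREM 1. *Assume* (4) *and* (5). *There are $c,C>0$, depending only on $\kappa,K,\Gamma,\ell$, with the following properties. Fix $t>0$ and let $n=\lfloor t\,d^2\log^2d\rfloor$.*

(i) *With high probability, $\operatorname{tr}S_i\le Cd$ and $a_i\ge c$ for all $i\le n$.*

(ii) *We have $\rho(S_n)\ge(\det S_n)^{-1/d}\ge d^{\,2-2\ell\sqrt t-o_P(1)}$.*

(iii) *If $t\ge C$, then $\rho(S_n)\le C$ with high probability.*

Thus the proposal is polynomially bad for $t<\ell^{-2}$, and is learned for $t\ge C$.

Here is an informal explanation. The increments of $\log\det(nS_n)$ are close to $q_n=(X_n-\bar X_n)^T(nS_n)^{-1}(X_n-\bar X_n)$. Where the target looks flat, a step raises $q_n$ by $\ell^2a_n/n$ on average, while the update (2) lowers it by about $q_n^2$. Hence $q_n$ settles near $\ell\sqrt{a_n/n}$, and the log-determinant grows like $\sqrt n$. It has to gain at least about $d\log n$.

## 3. A UNIVERSAL LIMIT FOR SYMMETRIC TARGETS

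We now assume also that, for a continuous function $\gamma$ on $[0,1]$,

$$V(-x)=V(x),\qquad V(X_1)=o(d),\qquad -\frac{\log\lambda_{\lceil rd\rceil}(S_1)}{\log d}\to\gamma(r)\quad(0<r<1).\tag{6}$$

We measure time by the clock

$$\theta_n=\frac{\ell}{d\log d}\sum_{i<n}\sqrt{a_i/i},\tag{7}$$

and write $n(s)$ for the first $n$ with $\theta_n\ge s$. Set

$$D(r)=2+\gamma(r),\qquad A(r)=\frac2\pi\int_0^r\frac{D(r')}{\sqrt{r-r'}}\,dr',\qquad s_*=A(1).\tag{8}$$

Since $D$ is nondecreasing, $A(r)/\sqrt r$ is nondecreasing and at least $8/\pi$. The continuous function $A$ is therefore strictly increasing.

THEOREM 2. *Assume* (4), (5) *and* (6).

(i) *Let $0<s<s_*$ and $k=A^{-1}(s)$. Then, in probability,*

$$-\frac{\log\lambda_{\lceil rd\rceil}(S_{n(s)})}{\log d}\to\begin{cases}0,&0<r<k,\\[4pt] D(r)-\displaystyle\int_0^k\frac{dA(r')}{2\sqrt{r-r'}},&k<r<1.\end{cases}\tag{9}$$

*The second expression is positive. Hence $\rho(S_{n(s)})\ge d^{\,c_s}$ with high probability, for some $c_s>0$.*

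(ii) *If $s>s_*$, then $\rho(S_{n(s)})\le C_s$ with high probability, for some $C_s<\infty$.*

The limit (9) and the threshold $s_*$ do not involve $V$. As in classical optimal scaling, the target enters only through how often proposals are accepted. No product structure is needed.

To see informally where $A$ comes from, suppose that a fraction $k$ of the eigenvalues has reached the scale of the target. These have stopped growing on the logarithmic scale. The balance described in Section 2, applied to the top $rd$ eigenvalues, makes the sum of their logarithms grow at a rate proportional to $\sqrt{r-k}$. The clock time $A(r)$ at which $k$ reaches $r$ should then satisfy

$$\int_0^r\sqrt{r-r'}\,dA(r')=\int_0^rD(r')\,dr'.\tag{10}$$

This is Abel's equation. By Fubini's theorem, (8) solves it.

## 4. GAUSSIAN TARGETS

For a Gaussian target the clock itself has a deterministic limit. Let $\Phi$ be the standard normal distribution function, put $\mathcal A(p)=2\Phi(-\ell\sqrt p/2)$, and consider

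$$A(k(t))=\min\Big\{s_*,\ \ell\int_0^t\sqrt{\mathcal A(p(t'))/t'}\;dt'\Big\},\qquad p(t)=\frac1t\int_0^tk(t')\,dt'.\tag{11}$$

THEOREM 3. *Let $V(x)=|x|^2/2$ and assume* (5) *and* (6). *Equation* (11) *has a unique solution $k$. Let $T(r)$ be the first time at which $k=r$, and let $t_*=T(1)$. Fix $t>0$ and let $n=\lfloor t\,d^2\log^2d\rfloor$. Then, in probability,*

$$d^{-1}\operatorname{tr}S_n\to p(t),\qquad \lambda_{\lceil rd\rceil}(S_n)\to\big(1-T(r)/t\big)_+\quad(0<r<1).$$

*If $t<t_*$, then* (9) *holds for $S_n$ with $k=k(t)$. If $t>t_*$, then $\rho(S_n)\le C_t$ with high probability, for some $C_t<\infty$.*

Since $0\le p\le1$, we have $s_*^2/(4\ell^2)\le t_*\le s_*^2/(4\ell^2\mathcal A(1))$.

## 5. EXAMPLES

### 5.1 A Correct Initial Guess

If $\gamma=0$, then $A(r)=8\sqrt r/\pi$, and (9) gives the formula of Section 1.1. For a Gaussian target with $\ell=2.38$, the bounds above give $0.28<t_*<1.23$. A rough numerical integration of (11) gives $t_*\approx0.45$, with an acceptance rate of about $0.38$ at that time. Shortly before $t_*$ the acceptance rate therefore looks reasonable, although a positive fraction of the directions has hardly been explored.

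### 5.2 Inhomogeneous Product Targets

Take the target $\prod_iC_if(C_ix_i)$ of Roberts and Rosenthal (2001), with $f$ even and $1\le-(\log f)''\le\kappa$. Start at the origin with $S_1=I$, and let $C_i^2=d^{-\gamma_1i/d}$. In the coordinates $C_ix_i$ we have $\gamma(r)=\gamma_1r$, so

$$s_*=\frac8\pi\Big(1+\frac{\gamma_1}3\Big).$$

Without adaptation, this heterogeneity makes $\rho$ a power of $d$. With adaptation, it changes the learning time by only a constant factor.

## 6. DISCUSSION

For the targets considered here, RWM can learn its own proposal covariance. The cost is about $d\log^2d$ relaxation times of a well-tuned chain. The formula for $s_*$ divides this cost into two parts. The term $\gamma$ pays for the error in the initial guess. The term 2 arises because (2) shrinks that guess by a factor $1/n\approx d^{-2}$ before there are enough data to replace it.

The results have several limits. They do not cover versions of AM with an added $\varepsilon I$, a fixed mixture component or a long nonadaptive start. They concern the quality of the proposal, and say nothing about total variation mixing or convergence of $S_n$ in operator norm. The error terms may decay very slowly, so the constants are only indicative in moderate dimensions. Finally, without (6) we obtain only the order of the learning time. In that case $\bar X_n$ may travel a distance of order $\sqrt d$, which produces eigenvalues of order $d$, and our proof that $a_n$ varies slowly no longer applies.

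## APPENDIX: PROOFS

Put $L=\log d$ and $N=d^2L^2$. Constants $c,C$ depend only on $\kappa,K,\Gamma,\ell$. Constants $c',C'$ may also depend on other fixed parameters, but not on $d$. We write $\mathsf E_n$ for expectation given the history up to $X_n$, and omit integer parts.

We use three standard facts about a probability measure $\mu$ whose potential has Hessian at least $I$:

- Its covariance is at most $I$.
- A 1-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2}$.
- The $s$-neighborhood of a set $E$ has measure at least $\Phi(\Phi^{-1}(\mu(E))+s)$ [Bakry and Ledoux (1996)].

### A.1 One Step of the Algorithm

Let $M_n=nS_n$, $u_n=X_n-\bar X_n$, $\Delta_n=X_{n+1}-X_n$ and $v_n=u_n+\Delta_n$. Then

$$M_{n+1}=M_n+v_nv_n^T,\qquad u_{n+1}=\frac{n}{n+1}v_n,\qquad\bar X_{n+1}-\bar X_n=\frac{v_n}{n+1}.$$

For $\mu\ge0$ define

$$R_n=(M_n+\mu I)^{-1},\quad B_n=M_nR_n=I-\mu R_n,\quad q_n=u_n^TR_nu_n,\quad\tilde q_n=v_n^TR_nv_n.$$

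We display the argument $\mu$ when needed. The Sherman–Morrison formula gives

$$R_{n+1}v_n=\frac{R_nv_n}{1+\tilde q_n},\qquad q_{n+1}=\Big(\frac n{n+1}\Big)^2\frac{\tilde q_n}{1+\tilde q_n},\qquad\frac{\det R_n}{\det R_{n+1}}=1+\tilde q_n.\tag{12}$$

In particular $q_n\le1$. It also gives

$$\operatorname{tr}R_n-\operatorname{tr}R_{n+1}\ge|R_{n+1}u_{n+1}|^2,\qquad\text{so}\qquad\sum_n|(I-B_n)u_n|^2\le\mu d.\tag{13}$$

By the Cauchy–Schwarz inequality, for $m\le n$,

$$(\bar X_n-\bar X_m)^TM_n^{-1}(\bar X_n-\bar X_m)\le\sum_{i>m}i^{-2}\le1/m.\tag{14}$$

Let $V_n=V(X_n)$, $U_n=n^{-1}\sum_{i\le n}V_i$ and $\hat M_n=\sum_{i\le n}X_iX_i^T$. Since $\hat M_n-n\bar X_n\bar X_n^T=\sum_{i<n}\frac i{i+1}v_iv_i^T$, we have $M_n\preceq I+2\hat M_n$. By (4), $|x|^2\le2V(x)$ and $|\nabla V|^2\le2\kappa V$. Hence $\operatorname{tr}S_n\le d+4U_n$, and convexity gives $V(\bar X_n)\le U_n$. Set

$$K_1=K+\kappa+2,\qquad\tau=\min\{n:U_n>K_1d\}.$$

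Write the proposed increment as $\xi=\ell d^{-1/2}S_n^{1/2}Z$, with $Z$ standard normal, and put

$$b_n=2\mathsf E_n[e^{-W};W>0],\qquad\sigma_n^2=\ell^2d^{-1}\nabla V(X_n)^TS_n\nabla V(X_n).$$

LEMMA 1. *Suppose that $U_n\le(K_1+1)d$.*

(a) *For even $h\ge0$, $\mathsf E_n[\alpha h(\xi)]\ge\frac12\mathsf E_n[e^{-\kappa|\xi|^2/2}h(\xi)]$. In particular $a_n\ge c$.*

(b) *$\mathsf E_n\Delta_n=-\frac{\ell^2}{dn}M_ng_n$, where $|2g_n-b_n\nabla V(X_n)|\le C$ and, for every $z$,*
$$2(X_n-z)\cdot g_n\ge b_n(V_n-V(z))-C.$$

(c) *For every $\mu\ge0$,*
$$\mathsf E_n\tilde q_n-q_n=\frac{\ell^2}{dn}\big[a_n\operatorname{tr}B_n-2u_n^TB_ng_n+O(\sqrt d)\big],\qquad\mathsf E_n(\tilde q_n-q_n)^2\le\frac{Cq_n}{dn}+\frac C{n^2}.$$

(d) *$\mathsf P_n(V_{n+1}-V_n>x)\le e^{-x}$ for $x\ge0$, and $\mathsf E_n(V_{n+1}-V_n)\le C-c\sigma_n$.*

(e) *If $G_n=(V_n-\Lambda d)_+$, then $\mathsf E_n(G_{n+1}^2-G_n^2)\le Cb_nG_n-G_n+18$.*

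PROOF. We have $\mathsf E_n|\xi|^2\le C$ and, almost surely,
$$0<W-\nabla V(X_n)\cdot\xi\le\kappa|\xi|^2/2.$$
Part (a) follows by pairing $\xi$ with $-\xi$, as in Andrieu, Lee, Power and Wang (2024).

Gaussian integration by parts gives the identity in (b), with $g_n=\mathsf E_n[e^{-W}\nabla V(X_n+\xi);W>0]$. The first bound holds because $\nabla V$ is Lipschitz. The second follows from
$$(x-z)\cdot\nabla V(x+\xi)\ge V(x)-V(z)-\kappa|\xi|^2/2.$$

For (c), write $\tilde q_n-q_n=2u_n^TR_n\Delta_n+\Delta_n^TR_n\Delta_n$. Then use $\xi^TR_n\xi=\ell^2Z^TB_nZ/(dn)$, $\operatorname{Var}(Z^TB_nZ)\le2d$ and $\mathsf E_n(u_n^TR_n\xi)^2\le\ell^2q_n/(dn)$.

The first claim in (d) is immediate from (1). The second follows from $\mathsf E_n(V_{n+1}-V_n)\le e^{-1}-\mathsf E_nW_-$.

For (e), let $J=\max(V_{n+1}-V_n,-4)$. Then $G_{n+1}^2\le(G_n+J)^2$, $\mathsf E_nJ^2\le18$ and $\mathsf E_nJ\le e^{-1}-4\mathsf P_n(W\le-4)$. If $\sigma_n$ exceeds a large constant, then $\mathsf E_nJ\le-1/2$. Otherwise $\mathsf P_n(W>0)\ge1/2$ and $\mathsf E_nW_+\le C$, so $b_n\ge c$, while $\mathsf E_nJ\le1/2$. Both cases give (e). ∎

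LEMMA 2. *For $\mu=0$ we have $\mathsf E[q_n+\tilde q_n;n<\tau]\le Cn^{-1/2}$ and $\mathsf E\sum_{m\le n<\tau}q_n^3\le Cm^{-1/2}$.*

PROOF. Lemma 1(c), and (b) with $z=\bar X_n$, give
$$\mathsf E_n\tilde q_n\le q_n+C/n.\tag{15}$$
Let $e_n=\mathsf E[q_n;n\le\tau]$. By (12) and Jensen's inequality, $1/e_{n+1}\ge1+1/(e_n+C/n)$. Induction gives $e_n\le Cn^{-1/2}$, with a larger $C$.

Next, (12) implies $\tilde q_n^2\ge q_{n+1}^2+2q_{n+1}^3$. Also $\mathsf E_n\tilde q_n^2\le q_n^2+Cq_n/n+C/n^2$. Summing over $m\le n<\tau$ proves the second claim. ∎

### A.2 Energy Bounds

LEMMA 3. *Fix $t>0$, and let $\mathcal J(\Lambda)=\mathsf E\sum_{n\le\min(tN,\tau)}n^{-1}(V_n/d-\Lambda)_+$. Then $\mathcal J(V_1/d)\le C\sqrt t+o(1)$. For fixed $\Lambda>K$, $\mathcal J(\Lambda)\le C\sqrt t/(\Lambda-K)+o(1)$.*

PROOF. In both cases $G_1=0$, so $\sum_{n\le m}(G_{n+1}^2-G_n^2)/n\ge0$ for every $m$. Lemma 1(e), with (d) for the last term of the sum, therefore gives
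$$d\,\mathcal J(\Lambda)\le C\,\mathsf E\sum_{n\le tN,\ n<\tau}b_nG_n/n+O(L).\tag{16}$$
Let $\phi_n=\min\{(X_n-z)^TR_n(X_n-z):V(z)\le\Lambda d\}$, attained at $z_n$. Then $\phi_1=0$. Taking $z=X_1$ and using (14) shows that $\phi_n\le4$. Since $R_{n+1}\preceq R_n$, for $n<\tau$,
$$\mathsf E_n\phi_{n+1}-\phi_n\le\frac{\ell^2}{dn}\big[\operatorname{tr}B_n-2(X_n-z_n)^TB_ng_n\big].\tag{17}$$

For $\Lambda=V_1/d$, take $\mu=\sqrt d$. We have $|(I-B_n)(X_n-z_n)|^2\le\mu\phi_n\le4\mu$ and $|g_n|\le Cb_n\sqrt{d+G_n}+C$. By Lemma 1(b), the bracket in (17) is at most
$$\operatorname{tr}B_n-b_nG_n/2+Cd^{3/4}.$$
The ordered eigenvalues of $M_n$ increase with $n$ and start at most 1. Each one exceeding $d^{1/4}$ thus contributes at least $L/4$ to $\log(\det M_n/\det M_1)$. By (12) and Lemma 2,
$$\mathsf E[\operatorname{tr}B_n;n<\tau]\le d^{3/4}+C\sqrt n/L.$$
Summing (17) and using (16) proves the first claim.

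For $\Lambda>K$, take $\mu=0$. If $V_n>\Lambda d$, the bracket is at most $d-b_nG_n+C$. If $V_n\le\Lambda d$, then $\phi_n=0$ and $\phi_{n+1}\le\ell^2|Z|^2\mathbf 1\{V_{n+1}>\Lambda d\}/(dn)$. In that case the bracket may be replaced by $d\,\mathsf P_n(V_{n+1}>\Lambda d)+\sqrt{2d}$. The first claim gives
$$\mathsf E\sum_{n\le\min(2tN,\tau)}n^{-1}\mathbf 1\{V_n>\Lambda d\}\le(C\sqrt t+o(1))/(\Lambda-K).$$
Sum and use (16) again. ∎

By Markov's inequality, for $0<\varepsilon\le1$,
$$\mathsf P\Big(\max_{m\le tN}U_m>V_1+\varepsilon d\Big)\le C\sqrt t/\varepsilon+o(1).\tag{18}$$
Since $d^2=o(N)$, the point $z_0=\bar X_{d^2}$ satisfies $V(z_0)\le V_1+o_P(d)$.

**Time averages.** Fix $0<t_0<t_1$ and let $\mathcal T=\{n:t_0N\le n\le t_1N,\ n<\tau\}$. From now on, sums over $n$ with no stated range are over $\mathcal T$. Put $\langle F_n\rangle=N^{-1}\sum F_n$, and write $F_n\approx F_n'$ if $\langle|F_n-F'_n|\rangle\to0$ in probability. Call $F_n$ *negligible* if $\min(1,|F_n|)\approx0$. The second part of Lemma 3 is a uniform integrability statement, and gives:

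$$\text{if $F_n$ is negligible and }|F_n|\le C'(1+V_n/d),\text{ then }F_n\approx0.\tag{19}$$

Divide time into blocks of length $dL^{3/2}$, and let $n'$ be the start of the block containing $n$. Since $\operatorname{tr}M_n$ and $\operatorname{tr}\hat M_n$ are at most $C'dN$ on $\mathcal T$,
$$\langle\operatorname{tr}(M_n-M_{n'})+\operatorname{tr}(\hat M_n-\hat M_{n'})\rangle\le C'd^2L^{3/2}=o(N).\tag{20}$$

### A.3 Local Equilibrium

The next lemma says that the chain is close to equilibrium in the directions it has learned. It plays the part of the one-block estimate of Guo, Papanicolaou and Varadhan (1988).

Fix $\delta>0$. Let $\Pi$ be the projection onto the eigenspaces of $M_{n'}$ with eigenvalue at least $\delta N$. Let $\pi^x$ be the target conditioned on the fiber $x+\operatorname{range}\Pi$.

For $Q\succeq0$ and $\zeta\sim N(0,\ell^2Q/d)$, put
$$\sigma_Q(x)^2=\ell^2d^{-1}\nabla V(x)^TQ\nabla V(x),\qquad\eta_Q(x)=\mathsf EV(x+\zeta)-V(x).$$
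By (4),
$$0\le\eta_{Q'}-\eta_Q\le C\operatorname{tr}(Q'-Q)/d\quad\text{if }Q\preceq Q'.\tag{21}$$
If $\operatorname{tr}Q\le Cd$, then $|\nabla\eta_Q|\le C$, and the Gaussian Poincaré inequality gives, for every $x$,
$$\operatorname{Var}\big(V(x+\zeta)-\nabla V(x)\cdot\zeta\big)+\operatorname{Var}\eta_Q(x+\zeta)\le C\|Q\|/d.\tag{22}$$

LEMMA 4. (i) *If $h$ is a 1-Lipschitz function chosen at time $n'$, then $(h(X_n)-\pi^{X_n}(h))/\sqrt d$ is negligible.*

(ii) *Let $Q$ be chosen at time $n'$, with $0\preceq Q\preceq S_{n'}$ and $\|Q\|=o_P(d)$ uniformly over blocks. Then $\sigma_Q(X_n)^2-2\eta_Q(X_n)$ is negligible.*

PROOF. Replacing $Q$ by 0 when its norm is too large, we may assume that $\|Q\|=o(d)$ surely. Let $w=d\sqrt L$, and let $J$ be uniform on $\{d,\dots,w-1\}$.

The expected fraction of times $n\in\mathcal T$ at which $V_n\le K'd$ or $q_n(0)\le K'/\sqrt N$ fails is at most $C'/K'$. For all but a vanishing fraction of $n$, the times $n$ and $n+w$ lie in the same block. It therefore suffices to condition on an arbitrary sequence of histories up to times $n\in\mathcal T$ satisfying these two bounds, and to show that the quantities in (i) and (ii), evaluated at $X_{n+J}$, tend to zero in probability. Now $\Pi$, $h$, $Q$ and $S=S_n$ are deterministic.

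*Step 1: typical behavior.* By Lemma 1(d), with high probability $V_{n+i}\le K'd+2w$ for all $i\le w$. Lemma 1 then applies throughout the window, and we take expectations up to the first failure of this bound. By (15), $\mathsf E\tilde q_{n+i}(0)\le C'/\sqrt N$. Hence each of the following holds with high probability.

- (E1) $\log(\det M_{n+w}/\det M_n)\le L^{-1/4}$.
- (E2) At least $cd$ of the first $d$ proposals are accepted, and $V_{n+d}\le(K'+2)d$.
- (E3) $X_{n+w}$ lies in $\mathcal E=\{x:(x-\bar X_n)^TS^{-1}(x-\bar X_n)\le dL^2\}$.

For (E3), note that (E1) gives $M_{n+w}\preceq2M_n$. By (14) the quadratic form is then at most $4nq_{n+w}(0)+4=O_P(dL)$. Finally, summing Lemma 1(d) over the window and using $S\preceq2S_{n+i}$ shows that $\sigma_S(X_{n+J})$ is tight.

*Step 2: approximate reversibility.* Let $P_Q$ be the RWM kernel with matrix $Q$. It is reversible for $\nu(dx)=e^{-V(x)}dx$. For antisymmetric $H$ with $|H|\le1$, let $\bar H(x)=\int P_S(x,dy)H(x,y)$. We claim that
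$$\sup_H\mathsf E\bar H(X_{n+J})\to0.\tag{23}$$

First consider the frozen chain $(X^\circ_i)$, with kernel $P_S$ and $X_0^\circ=X_n$. Sum over the at most $2^d$ acceptance patterns. On (E2), the law of $X_d^\circ$ has Lebesgue density at most $C^d(\det S)^{-1/2}$, so it is dominated by $(C')^d(\det S)^{-1/2}\nu$. Following Lyons and Zheng (1988), write $\sum_{d\le i<w}[\bar H(X_i^\circ)+\bar H(X^\circ_{i+1})]$ as
$$\sum_{d\le i<w}[\bar H(X^\circ_i)-H(X^\circ_i,X^\circ_{i+1})]+\sum_{d\le i<w}[\bar H(X^\circ_{i+1})-H(X^\circ_{i+1},X^\circ_i)].$$
By Azuma's inequality, the first sum exceeds $\varepsilon w$ with probability at most $e^{-\varepsilon^2w/8}$, from any starting point. The second sum is the first one for the reversed path. By reversibility, the probability that it exceeds $\varepsilon w$ while (E2) and (E3) hold is at most
$$(C')^d(\det S)^{-1/2}\nu(\mathcal E)\,e^{-\varepsilon^2w/8}\le(C'L)^de^{-\varepsilon^2w/8}.$$
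Let $\mathcal B$ be the event that (E2) and (E3) hold and that the sum of $\bar H$ over steps $d,\dots,w-1$ exceeds $2\varepsilon w$. Since $w/d\gg\log L$, its probability for the frozen chain is at most $e^{-c'w}$.

Now modify the adaptive chain so that it uses $S$ once the log-determinant has grown by more than $L^{-1/4}$. By (E1), with high probability this changes nothing. Before that time, in Frobenius norm,
$$\|S^{-1/2}S_{n+i}S^{-1/2}-I\|_F\le2L^{-1/4}+\sqrt d\,w/n=o(1).$$
Each proposal thus has relative entropy $o(1)$ with respect to the frozen proposal. The acceptance rules agree, so the path has relative entropy $o(w)$. The entropy inequality gives $\mathsf P(\mathcal B)\le(o(w)+\log2)/(c'w)\to0$. This proves (23).

*Step 3: other proposal matrices.* Let $X$ have the law of $X_{n+J}$ given $X_{n+J}\ne X_n$, an event of high probability. It has a Lebesgue density $p=fe^{-V}$. Taking $H(x,y)=\operatorname{sign}(f(x)-f(y))$ in (23) gives the case $Q=S$ of
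$$\iint|f(x)-f(y)|\,\nu(dx)P_Q(x,dy)\to0.\tag{24}$$
We extend this to every $Q\preceq4S$. Let $\zeta\sim N(0,\ell^2Q/d)$ be independent of $X$. The integral in (24) equals $2\mathsf E[\alpha\,(1-f(X+\zeta)/f(X))_+]$, and it is at least $\mathsf E[\alpha\,|1-f(X+\zeta)/f(X)|]$. Since $V(X+\zeta)-V(X)$ is tight, (24) is equivalent to $f(X+\zeta)/f(X)\to1$ in probability.

When (24) holds for $Q$, we have the following *transfer principle*. If $(\zeta,\zeta')$ is independent of $X$ and $F(X,\zeta')\to0$ in probability, then $F(X+\zeta,\zeta')\to0$ in probability. Indeed, $p(X)/p(X+\zeta)$ is tight, and a change of variables gives
$$\mathsf P\big(|F(X+\zeta,\zeta')|>\varepsilon,\ p(X)\le\Lambda p(X+\zeta)\big)\le\Lambda\,\mathsf P(|F(X,\zeta')|>\varepsilon).$$

Given $Q\preceq4S$, take an independent $\zeta_0\sim N(0,\ell^2(S-Q/4)/d)$. Both $\xi=\zeta/2+\zeta_0$ and $\xi'=\zeta/2-\zeta_0$ have law $N(0,\ell^2S/d)$. The transfer principle for $S$ gives $f(X+\xi+\xi')/f(X+\xi)\to1$. Hence $f(X+\zeta)/f(X)\to1$, which proves (24).

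*Step 4: proof of* (i). We use the conductance argument of Andrieu, Lee, Power and Wang (2024). Assume $\Pi\ne0$, and take $Q=(\delta/t_1)\Pi\preceq S$. In each fiber, $P_Q$ is an isotropic RWM kernel with step size $s\asymp d^{-1/2}$ and acceptance probability at least $c$ everywhere.

If $V(x)\le V(x')$, any point is accepted from $x'$ at least as readily as from $x$. So $P_Q(x,\cdot)$ and $P_Q(x',\cdot)$ overlap by at least $c/2$ whenever $x,x'$ lie in one fiber and $|x-x'|\le cs$.

Let $E$ be a subset of a fiber with $\pi^x(E)\le e^{-\varepsilon^2d/4}$, and let $\mathcal F$ be the stationary flow out of $E$. Let $E_1=\{y\in E:P_Q(y,E^c)<c/4\}$, with $cs$-neighborhood $E_2$. Every point of $E_2$ moves into $E$ with probability at least $c/4$. Thus $E\setminus E_1$ and $E_2\setminus E$ both have measure at most $4\mathcal F/c$. Isoperimetry gives $\pi^x(E_2)\ge(1+c')\pi^x(E_1)$. Together these bounds yield $\pi^x(E)\le C'\mathcal F$.

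Apply this to the level sets of $f_1(x)=(f(x)-e^{\varepsilon^2d/4}\pi^x(f))_+$, which are small enough by Markov's inequality. Integrating over levels and fibers and using (24) gives $\int f_1\,d\nu\to0$. By concentration,
$$\mathsf P\big(|h(X)-\pi^X(h)|>\varepsilon\sqrt d\big)\le\int f_1\,d\nu+2e^{-\varepsilon^2d/4}\to0.$$

*Step 5: proof of* (ii). Here $Q\preceq2S$, so (24) holds. By (22), $F(x,\zeta')=\eta_Q(x+\zeta')-\mathsf E\eta_Q(x+\zeta')$ tends to zero in probability, uniformly in $x$. Apply the transfer principle twice: once with $\zeta'=-\zeta$, and once with $\zeta'$ a copy of $\zeta$ having correlation $-1/2$ with it. In the second case $\zeta+\zeta'$ has the law of $\zeta$. Subtracting gives $\eta_Q(X+\zeta)-\eta_Q(X)\to0$. Also $\sigma_Q(X+\zeta)-\sigma_Q(X)\to0$, because $\|Q\|=o(d)$.

Let $\chi=\tanh(2\eta_Q-\sigma_Q^2)$. Test (24) against the antisymmetric function $(\chi(x)+\chi(y))\tanh(V(y)-V(x))$. By (22),
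$$\mathsf E\big[\chi(X)\,\psi(\eta_Q(X),\sigma_Q(X))\big]\to0,$$
where $\psi(\eta,\sigma)=\mathsf E[\min(1,e^{-W})\tanh W]$ for $W\sim N(\eta,\sigma^2)$. The density of $W$ at $-y$ is $e^{-2\eta y/\sigma^2}$ times its density at $y$. So the continuous function $\psi$ has the sign of $2\eta-\sigma^2$, and this remains true when $\sigma=0$. Tightness now gives (ii). ∎

### A.4 Proof of Theorem 1(i)

Take $\mu=\delta N$. We have $|(I-\Pi)x|\le2|(I-B_{n'})x|$ and $\|B_n-B_{n'}\|\le\|M_n-M_{n'}\|/\mu$. By (14), $|(I-B_n)(\bar X_n-z_0)|^2\le\mu/d^2$. Combining these with (13), (19) and (20) gives
$$\langle|(I-\Pi)(X_n-z_0)|^2\rangle\le C\delta d+o_P(d).\tag{25}$$
By strong convexity,
$$V_n-V(z_0)\le\tfrac12|\Pi\nabla V(X_n)|^2+|\nabla V(X_n)|\,|(I-\Pi)(X_n-z_0)|.$$
Integration by parts gives $\pi^x(|\Pi\nabla V|^2)\le\kappa d$. Apply Lemma 4(i) to $h=|\Pi\nabla V|/\kappa$, use (19) and (25), and let $\delta\to0$. We obtain
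$$(V_n/d-K-\kappa/2)_+\approx0.$$

Suppose that $U_m\le(K+1)d$ for all $m\le t_0N$, and that $\tau\le t_1N$. By Lemma 1(d), $V_\tau\le V_{\tau-1}+O_P(L)$. Therefore $U_\tau\le(K+1+\kappa/2)d+o_P(d)$, which with high probability contradicts the definition of $\tau$. By (18), $\limsup\mathsf P(\tau\le t_1N)\le C\sqrt{t_0}$.

Since $t_0$ is arbitrary, $\tau>t_1N$ with high probability, for every fixed $t_1$. Part (i) follows from Lemma 1(a). ∎

### A.5 A Riccati Equation and the Proof of Theorem 1(ii)

By Lemma 2,
$$\sum q_n(0)=O_P(\sqrt N),\quad\sum q_n(0)^2=O_P(1),\quad\sum q_n(0)^3=O_P(N^{-1/2}).\tag{26}$$
Hence $\max_{\mathcal T}q_n(0)=O_P(N^{-1/6})$. By (12), both $\tilde q_n$ and $\log(1+\tilde q_n)$ equal $(1+o_P(1))q_{n+1}$, uniformly in $n\in\mathcal T$ and $\mu$.

LEMMA 5. *Let $\mu_n\ge0$ be adapted. Evaluate $q_n$, $\tilde q_n$ and $B_n$ at $\mu_n$, and put $q_n^+=q_{n+1}(\mu_n)$. Then*
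$$N\mathsf E_n(q_n^+-q_n)\approx-Nq_n^2+\frac{\ell^2N}{nd}\big[a_n\operatorname{tr}B_n-b_nu_n^TB_n\nabla V(X_n)\big],\tag{27}$$
$$\sum\mathsf E_n\big[(q_n^+-q_n)^2+(\tilde q_n-q_n)^2\big]=o_P(N^{-1/2}).\tag{28}$$
*If $\mu_n$ does not depend on $n$, and the adapted weights $\varpi_n$ have supremum and total variation at most $C'$ on $\mathcal T$, then $\langle\varpi_nN\mathsf E_n(q_n^+-q_n)\rangle\to0$ in probability.*

PROOF. By (12),
$$|q_n^+-q_n|\le|\tilde q_n-q_n|+q_n^2+2q_n/n,\qquad|q_n^+-\tilde q_n+q_n^2|\le|\tilde q_n^2-q_n^2|+q_n^3+2\tilde q_n/n.$$
The first bound, Lemma 1(c) and (26) give (28). The conditional expectations of the second bound then sum to $o_P(1)$, and Lemma 1(b) and (c) give (27).

For the last claim, (28) lets us replace $\mathsf E_n(q_n^+-q_n)$ by $q_{n+1}-q_n$. Then sum by parts. ∎

For $\mu\ge d^2$, (12) and the trace bound give $\sum q_n(\mu)=O_P(d\log L)=o_P(\sqrt N)$. With (26), this shows that $Nq_n(\mu)^2\approx0$.

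Now let $\mu_n\le d^2$ and put
$$k_n=d^{-1}\operatorname{tr}B_n(d^2),\qquad Y_n=\sqrt N\,[q_n(\mu_n)-q_n(d^2)]\ge0.$$
Define $Y_n^+$ in the same way from $q_n^+$. Note that $k_n$ is nondecreasing. Subtract (27) at $d^2$ from (27) at $\mu_n$. The terms involving $\nabla V$ cancel in the limit, because (13) gives
$$\langle|(B_n(\mu_n)-B_n(d^2))u_n|^2\rangle\le\langle|(I-B_n(d^2))u_n|^2\rangle\le d/L^2.$$
We obtain an equation in which the target appears only through $a_n$:
$$\sqrt N\,\mathsf E_n(Y_n^+-Y_n)\approx-Y_n^2+\frac{\ell^2a_nN}n\big(d^{-1}\operatorname{tr}B_n(\mu_n)-k_n\big).\tag{29}$$

Take $\mu_n=0$. For nonnegative weights as in Lemma 5, (29) gives
$$\sum\varpi_nq_n(0)^2\le\ell^2\sum\varpi_n/n+o_P(1).\tag{30}$$
With $t_1=t$ and $\varpi_n=\sqrt{n/N}$, the Cauchy–Schwarz inequality gives $\sum q_n(0)\le(2\ell\sqrt t+o_P(1))dL$. By Lemma 2, the expected growth of $\log\det M_n$ before $\min(t_0N,\tau)$ is at most $C\sqrt{t_0}\,dL$. Letting $t_0\to0$,
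$$\log\det M_{tN}\le(2\ell\sqrt t+o_P(1))dL.$$
Since $\log(tN)=(2+o(1))L$, this proves the second inequality in (ii). The first is the arithmetic–geometric mean inequality. ∎

### A.6 Small Eigenvalues and the Proof of Theorem 1(iii)

We use the trace of the inverse as a potential under rank-one updates, in the spirit of Batson, Spielman and Srivastava (2012).

LEMMA 6. *Let $t_1\le2t_0$, $m=t_1N$ and $\omega=\sum q_n(0)^2$. Fix $\Lambda,\Lambda'\ge1$. On the event $\rho(S_m)>\Lambda$,*
$$1-t_0/t_1\le C\big[1/\Lambda'+\Lambda^{-1/2}+\sqrt{\Lambda'\omega/t_1}\,\big]+o_P(1).$$

PROOF. Take $\mu=0$, and put
$$\Psi_n=\operatorname{tr}M_n^{-1},\qquad z_n=M_n^{-1}u_n/\sqrt{\Psi_n},\qquad e_n=M_n^{-1}\Delta_n/\sqrt{\Psi_n}.$$
Then $|z_n|^2\le q_n\le1$. By (13), $\Psi_n/\Psi_{n+1}\ge1+|z_{n+1}|^2$. On $\{\tau>m\}$ it follows that
$$\sum|z_n|^2\le2\log(\Psi_1/\Psi_m)\le CL,\qquad\sum|z_n|^2/\Psi_n\le2/\Psi_m.\tag{31}$$
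Let $\varrho^2=\Lambda'L/m$ and $F(z)=\sqrt{\varrho^2+|z|^2}$. By (12),
$$F(z_{n+1})\ge F(z_n+e_n)-(\tilde q_n+1/n)|z_n+e_n|.$$

The Gaussian vector $M_n^{-1}\xi/\sqrt{\Psi_n}$ has mean square $\ell^2/(dn)=o(\varrho^2)$. By the Paley–Zygmund inequality, its squared norm exceeds half its mean with probability at least $1/12$. Lemma 1(a) therefore gives $\mathsf E_n[|e_n|^2;|e_n|\le\varrho]\ge c/(dm)$.

The function $F$ is convex, $|\nabla F(z)|\le|z|/\varrho$, and $\nabla^2F\succeq(c/\varrho)I$ on $\{|z|\le2\varrho\}$. With Lemma 1(b), this gives
$$\mathsf E_nF(z_n+e_n)-F(z_n)\ge\frac1{dm\varrho}\Big[c\,\mathbf 1\{|z_n|\le\varrho\}-C\frac{|z_n||g_n|}{\sqrt{\Psi_n}}\Big].$$

Sum over $\mathcal T$. The martingale part has variance at most $C/d$. By (31), at most $Cm/\Lambda'$ times have $|z_n|>\varrho$. Also $\sum|g_n|^2\le Cdm$, and $\Psi_m>\Lambda d/m$ on the stated event. By (31) and the Cauchy–Schwarz inequality,
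$$\frac1{d\varrho}\Big[c\Big(1-\frac{t_0}{t_1}\Big)-\frac C{\Lambda'}-\frac C{\sqrt\Lambda}\Big]\le2+o_P(1)+C\sqrt{(\omega+o_P(1))L}.$$
Multiply by $d\varrho=\sqrt{\Lambda'/(t_1L)}$. ∎

To prove Theorem 1(iii), take $t_1=t=2t_0$. By (30), $\omega\le\ell^2+o_P(1)$. Choose $\Lambda$ and $\Lambda'$ large, and then $t$ large. The inequality of Lemma 6 then fails with high probability, so $\rho(S_{tN})\le\Lambda$. ∎

### A.7 Proof of Theorem 2

*Step 1: large eigenvalues carry little of the trace.* Translate $\pi^x$ to the fiber through 0. The gradient of its potential differs from that of $\pi^0$ by at most $\kappa|(I-\Pi)x|$. Synchronous coupling of the two Langevin diffusions gives
$$|\pi^x(h)-\pi^0(h)|\le(\kappa+1)|(I-\Pi)x|$$
for 1-Lipschitz $h$. Under (6), $|z_0|^2=o_P(d)$. So Lemma 4(i) and (25) give
$$\big\langle\min\{1,|h(X_n)-\pi^0(h)|/\sqrt d\}\big\rangle\le C'\sqrt\delta+o_P(1).\tag{32}$$

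By symmetry $\pi^0$ has mean zero, and its covariance is at most $I$. Take $h(x)=|Q^{1/2}x|$, with $0\preceq Q\preceq I$ chosen at time $n'$, and let $\delta\to0$. With (19), this gives $(X_n^TQX_n-\operatorname{tr}Q)_+/d\approx0$. By (20), the same holds for $Q=\hat B_n:=\hat M_n(\hat M_n+\Lambda NI)^{-1}$, whose trace is at most $Ct_1d/\Lambda$.

Let $\psi(x)=x-\Lambda\log(1+x/\Lambda)$. By convexity, the increment of $\operatorname{tr}\psi(\hat M_n/N)$ at time $n$ is at most $X_n^T\hat B_nX_n/N$. Summing and letting $t_0\to0$,
$$\operatorname{tr}\psi(\hat M_{t_1N}/N)\le(Ct_1^2/\Lambda+o_P(1))d.$$
Now $\psi(x)\ge x/2$ for $x\ge3\Lambda$, and $\Lambda$ is arbitrary. Recall that $M_n\preceq I+2\hat M_n$ and $n\bar X_n\bar X_n^T\preceq\hat M_n$. For any fixed $t_0$ we therefore have, uniformly on $\mathcal T$,
$$\operatorname{tr}(S_n-\Lambda I)_+\le(C'/\Lambda+o_P(1))d,\qquad\|S_n\|+|\bar X_n|^2=o_P(d),\tag{33}$$
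where $C'$ does not depend on $\Lambda\ge1$.

*Step 2: $a_n$ is nearly constant on blocks.* Lemma 4(ii) now applies to $Q=S_{n'}$. By (20) and (21), replacing $S_{n'}$ by $S_n$ changes $\sigma^2$ and $\eta$ negligibly. So $\sigma_n^2-2\eta_{S_n}(X_n)$ is negligible. By (22), the conditional law of $W$ is then within negligible $L^2$ distance of $N(\sigma_n^2/2,\sigma_n^2)$. Hence
$$a_n\approx2\Phi(-\sigma_n/2).\tag{34}$$

Apply Lemma 4(ii) also to $Q=S_{n'}-(S_{n'}-\Lambda I)_+$. By (21) and (33), $|\sigma_n^2-\sigma_Q(X_n)^2|$ is at most $C'/\Lambda$ plus a negligible term. The function $\sigma_Q$ is $C\sqrt{\Lambda/d}$-Lipschitz, so (32) compares $\sigma_Q(X_n)$ with $\pi^0(\sigma_Q)$, which is known at time $n'$. Choose $\Lambda$ large and then $\delta$ small, and take a diagonal sequence. This produces numbers $\bar a_{n'}\in[0,1]$, known at time $n'$, with $a_n\approx\bar a_{n'}$.

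*Step 3: solving the Riccati equation.* Fix $r\in(0,1)$. Let $\mu_n$ be the smaller of $d^2$ and the root of $\operatorname{tr}B_n(\mu)=rd$. It is nondecreasing in $n$ and at least $c'd^{-\Gamma}$. Put
$$y_n=\big[\ell^2\bar a_{n'}(N/n')(r-k_{n'})_+\big]^{1/2}.$$
Since $k_n$ is monotone and bounded, (29) becomes $\sqrt N\,\mathsf E_n(Y_n^+-Y_n)\approx y_n^2-Y_n^2$.

Let $\chi(x)=\sqrt{1+x^2}$. We claim that
$$N^{-1/2}\sum[\chi(Y_n^+-y_n)-\chi(Y_n-y_n)]\to0.\tag{35}$$
The sum telescopes apart from three errors. After division by $\sqrt N$, they are as follows.

- The boundary terms are $O_P(N^{-1/6})$.
- The jumps of $y_n$, one per block, contribute $O(L^{-1/2})$.
- The changes of $\mu_n$ contribute $O_P(LN^{-1/6})$, because $|\partial q_n/\partial\log\mu|\le q_n(0)$.

This proves (35). Now expand $\chi$ to first order. By (28), the second-order and martingale terms vanish. Thus $\langle\chi'(Y_n-y_n)(Y_n^2-y_n^2)\rangle\to0$. As $Y_n,y_n\ge0$, the summand is at least $|Y_n-y_n|^3/\chi(Y_n-y_n)$. Hence $Y_n\approx y_n$, that is,
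$$\sqrt N\,q_n(\mu_n)\approx\ell\sqrt{a_nN/n}\,\sqrt{(r-k_n)_+}.\tag{36}$$

*Step 4: sums of log-eigenvalues.* Define
$$\mathcal G_n=\frac1{dL}\max_{0<\mu\le d^2}\Big[(1-r)d\log\frac\mu{d^2}-\log\det\frac{M_n+\mu I}{d^2}\Big].$$
The maximum is attained at $\mu_n$. So (12) gives
$$q_{n+1}(\mu_{n+1})\le dL(\mathcal G_n-\mathcal G_{n+1})\le\tilde q_n(\mu_n).\tag{37}$$

Let $D_n(r)=(2-L^{-1}\log\lambda_{\lceil rd\rceil}(M_n))_+$. This is nondecreasing in $r$ and at most $2+\Gamma$. Put $\mu=d^{2-y}$ and use the trace bound. Uniformly for $n\le t_1N$,
$$\mathcal G_n=\max_{y\ge0}\Big[\int_0^1\min(D_n,y)-(1-r)y\Big]+o_P(1)=\int_0^rD_n+o_P(1).$$
Combine (28), (36) and (37), and let $t_0\to0$ using Lemma 2. We obtain
$$\int_0^rD_n=\int_0^rD-\sum_{i<n}\sqrt{(r-k_i)_+}\,(\theta_{i+1}-\theta_i)+o_P(1).\tag{38}$$
This holds uniformly for $n\le t_1N$, because both sides are monotone in $n$ and $\theta_{i+1}-\theta_i\le\ell/\sqrt{iN}$. By Theorem 1(i), $c'N\le n(s)\le C'N$ with high probability, so (38) applies at $n=n(s)$.

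*Step 5: Abel's equation.* Place the runs for different $d$ on one probability space. Every subsequence has a further subsequence along which (38) holds almost surely, for all rational $r$ and integer $t_1$. For such an outcome, let $k(s)$ be any pointwise subsequential limit of the monotone functions $s\mapsto k_{n(s)}$.

At least $(k_n-d^{-\varepsilon})d$ eigenvalues of $M_n$ exceed $d^{2-\varepsilon}$. Hence $D_{n(s)}(r)\to0$ for $r<k(s)$. Since $D_n\ge0$, (38) gives, for all $r\in[0,1]$,
$$\int_0^s\sqrt{(r-k(s'))_+}\,ds'\le\int_0^rD,\qquad\text{with equality if }r\le k(s).\tag{39}$$

Let $\beta$ be the image under $k$ of Lebesgue measure on $[0,s]$. Compare (39) with (10), and convolve with $r^{-1/2}$. This gives
$$\int(r-r')_+\,\beta(dr')=\int(r-r')_+\,dA(r')\qquad(r\le k(s)).$$
So $\beta=dA$ on $[0,k(s))$, and $\beta$ has mass $s-A(k(s))\ge0$ at $k(s)$. If $k(s)<1$, then (39) at $r=k(s)+\varepsilon$ bounds this mass by $A(k(s)+\varepsilon)-A(k(s))$, so it is zero. Therefore $A(k(s))=\min(s,s_*)$. The limit is unique and continuous, so
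$$\max_{n\le t_1N}|A(k_n)-\min(\theta_n,s_*)|\to0\quad\text{in probability}.\tag{40}$$

By (38), the convex function $r\mapsto\int_0^rD_{n(s)}$ converges to
$$\int_0^rD-\int_0^{k(s)}\sqrt{(r-r')_+}\,dA(r').$$
By (10), this limit is zero for $r\le k(s)$ and positive for $r>k(s)$. By convexity, its derivative is also positive for $r>k(s)$. Derivatives of convex functions converge wherever the limit is differentiable. Since $n(s)=d^{2+o_P(1)}$ and $\lambda_{\lceil rd\rceil}(S_n)\le C/r$, this proves (i).

*Step 6: the cutoff.* Let $s>s_*$. By Step 5, $\int_0^1D_{n(s_*)}\to0$. With the trace bound, this shows that $\log\det M_n$ grows by $o_P(dL)$ between $n(s_*)$ and $n(s)$. By (26) and the Cauchy–Schwarz inequality, the sum of $q_n(0)^2$ over this interval is $o_P(1)$.

With high probability, the interval lies in $[c'N,C'N]$ and has length at least $c'N$. It therefore contains one of finitely many deterministic intervals $[t_0N,t_1N]$ with $t_1\le2t_0$. Apply Lemma 6 to each of these, with $\Lambda$ and $\Lambda'$ large. For the one contained, $\rho(S_{t_1N})\le\Lambda$ with high probability. Since $\operatorname{tr}M_n^{-1}$ is nonincreasing, (ii) follows. ∎

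### A.8 Proof of Theorem 3

First consider (11). By the remark after (8), $\sqrt k$ is a Lipschitz function of $A(k)$. The function $\sqrt{\mathcal A(p)}$ is Lipschitz in $\sqrt p$. By Minkowski's inequality, $\sqrt{p(t)}$ is 1-Lipschitz in $\sqrt k$ for the supremum norm on $[0,t]$. Picard iteration and Gronwall's lemma, with the integrable weight $t^{-1/2}$, give existence and uniqueness.

Put $p_n=d^{-1}\operatorname{tr}S_n$. For the Gaussian target, $2\eta_{S_n}=\ell^2p_n$. The normal approximation behind (34) gives
$$a_n\approx\mathcal A(p_n),\qquad(b_n-\mathcal A(p_n))\mathbf 1\{p_n\ge\varepsilon\}\approx0.$$
Since $\sum_{i\le n}|u_i|^2\le\operatorname{tr}M_n$, we also have $\langle|u_n|^2\mathbf 1\{p_n<\varepsilon\}\rangle\le\varepsilon t_1d$. Further, $\nabla V(X_n)=u_n+\bar X_n$, and $|\bar X_n|^2=o_P(d)$ by (33).

Apply Lemma 5 with a constant $\mu\ge d^2$ and $\varpi_n=n/(N\mathcal A(p_n))$. These weights have bounded variation, because $\sqrt{p_n}$ is a product of two bounded monotone sequences. Using (19) and $u_n^TB_nu_n=|u_n|^2-\mu q_n$, we obtain
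$$\langle\operatorname{tr}B_n-|u_n|^2+\mu q_n\rangle=o_P(d).\tag{41}$$

For $\mu=d^2$ we have $\langle\mu q_n\rangle=o_P(d)$, so $\langle|u_n|^2/d-k_n\rangle\to0$. Take subsequential limits as in Step 5 above, now with $t=n/N$ as time. If $k_{tN}\to k(t)$, then
$$p_{tN}\to p(t)=\frac1t\int_0^tk,\qquad\theta_{tN}\to\ell\int_0^t\sqrt{\mathcal A(p(t'))/t'}\,dt'.$$
By (40), $k$ solves (11). This identifies the limit. The assertions for $t<t_*$ and $t>t_*$ now follow from (38), Theorem 2(ii) and the monotonicity of $M_n$.

Finally, take $\mu=zN$ with $z>0$. The functions $d^{-1}\log\det(M_{tN}/N+zI)$ are locally bounded, monotone in $t$ and concave in $z$. Their $z$-derivatives are Stieltjes transforms. By (41), every subsequential limit $F$ satisfies, in integrated form,
$$z\,\partial_tF=k(t)-1+z\,\partial_zF,\qquad F(0,z)=\log z.$$
Integrating along the lines on which $z+t$ is constant gives
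$$F(t,z)=\log z+\int_0^t\frac{k(t')}{z+t-t'}\,dt'=\int_0^1\log\big(z+(t-T(r))_+\big)\,dr.$$
Hence the spectral distribution of $M_{tN}/N$ converges to the law of $(t-T(r))_+$, with $r$ uniform on $(0,1)$. Since $T$ is continuous, the quantiles converge too. Dividing by $t$ completes the proof. ∎
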